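# ONE ROTARY DELTA LAYER TRACKS EVERY FINITE AUTOMATON: OPTIMAL WINDOW AND DEPTH FOR ROSE-GDN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotary-state Gated DeltaNet (Rose-GDN) applies one delta update and one block-diagonal rotation per token. It is known to track abelian groups with one layer, solvable groups of derived length $d$ with $d$ layers, and $N$-state automata with $2^{N+1}+1$ layers. We show that, in exact arithmetic, two layers suffice for every finite group and every regular language. A single layer suffices if its keys and queries see the last $O(N)$ tokens, even with one head, constant gates, and a constant rotation. The group constructions have finitely many reachable memories, and the language constructions have finitely many up to a positive scale. Both bounds are optimal: a single layer needs a window longer than $N/32$ in the worst case, for any width, number of heads, and standard feed-forward decoder. Without the rotation, no window is long enough.

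## 1 INTRODUCTION

A sequence model performs *state tracking* when it follows a system through a stream of updates whose order matters. Finite groups and finite automata are the standard test cases. For linear recurrent networks, the basic question is how many layers these tasks need when each token may change the memory only in a cheap, structured way.

Gated DeltaNet (GDN) allows one generalized Householder (GH) factor per token (Yang et al., 2025), and four layers track every finite group (Siems et al., 2025). Complex KDA lowers this count to three. It also recognizes every regular language with three layers if transitions of norm greater than one are allowed (Siems et al., 2026). Anonymous (2026) proposes Rose-GDN, which follows the GH factor with planar rotations. That paper proves that one layer tracks any finite abelian group, $d$ layers track any finite solvable group of derived length $d$, and $2^{N+1}+1$ layers implement any $N$-state automaton.

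The known constant-depth constructions use a clock, a buffer of recent tokens, and a core that executes delayed updates. A short convolution can supply recent tokens, but it cannot supply a clock, since its output is constant on a constant input. We ask whether rotations make the clock unnecessary.

They do. We show that the single recurrence

$$\mathbf S_t=\mathbf S_{t-1}(\mathbf I-\beta\mathbf k_t\mathbf k_t^\top)\mathbf R^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t, \tag{1}$$

with $\beta$ and $\mathbf R$ constant, simulates any finite automaton when $\mathbf k_t$ and $\mathbf q_t$ depend on a bounded window of tokens. Where the input is aperiodic, the input itself determines when to act. Where it is periodic, the rotation carries out the computation.

We make three contributions:

- **One layer with a linear window.** One head with window $O(N)$ tracks any subgroup of $S_N$, or recognizes the language of any $N$-state automaton.
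- **Two layers without a window.** With the layer inputs used by Anonymous (2026), two layers replace both $d$ and $2^{N+1}+1$.
- **Matching lower bounds.** One layer needs window $\Omega(N)$, so both results are optimal. The proof allows infinitely many memories and discontinuous decoders.

**Organization.** Section 2 recalls the model and the tasks. Section 3 defines windows and explains the construction. Section 4 states the theorems, and Section 5 discusses related work. Full proofs are in the appendices.

**Notation.** Vectors and matrices are bold, $\mathbf e_i$ is a standard basis vector, and $[N]=\{1,\dots,N\}$. We write $S_N$ and $A_N$ for the symmetric and alternating groups, $e$ for the identity, and $g_t=x_t\cdots x_1$ for a prefix product. Constants in $O(\cdot)$ are absolute, and in particular independent of the alphabet.

## 2 BACKGROUND

### 2.1 Rotary-state Gated DeltaNet

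For even $n$, let $\mathcal T_n$ be the abelian group of block-diagonal matrices whose blocks are $2\times2$ rotations. A Rose-GDN *head* starts from a fixed memory $\mathbf S_0\in\mathbb R^{d_v\times n}$ and computes

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)\mathbf R_t^\top+\beta_t\mathbf v_t\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t, \tag{2}$$

where $\|\mathbf k_t\|_2=1$, $\alpha_t\in[0,1]$, $\beta_t\in[0,2]$, and $\mathbf R_t\in\mathcal T_n$. A *layer* is a finite collection of independent heads. GDN is the case $\mathbf R_t=\mathbf I$. Gated DeltaProduct$_K$ has no rotation and uses $K$ GH factors per token.

A stack is *token-local* if the parameters of each layer are fixed functions of the current token and the current outputs of lower layers. A fixed pointwise decoder gives the answer. These conventions, together with exact arithmetic, are those of Anonymous (2026).

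### 2.2 State tracking

A model *tracks* a finite group $G$ if it returns $g_t$ after every sequence $x_1,\dots,x_t\in G$. A deterministic automaton $(\Sigma,Q,a_0,\delta)$ has states $a_t=\delta(a_{t-1},x_t)$. A model *recognizes* its language if it decides, after every word, whether $a_t$ is accepting. We call a model *finite-state* if it reaches only finitely many memories.

## 3 WINDOWED ROSE-GDN

### 3.1 Formulation

Implemented delta-rule layers compute keys and queries through a short causal convolution. We model a convolution followed by a pointwise map in the same way as Rochau (2026).

**Definition 1 (Window).** *A single layer has window $c$ if its parameters are fixed functions of $(x_{t-c+1},\dots,x_t)$, where $x_s$ is a blank symbol for $s\le0$. Its decoder may also read these tokens.*

Window one is the token-local case. A windowed layer is not given the position $t$.

A lower bound must restrict the decoder in some way, because one real number can store the whole input. Our restriction is mild.

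**Definition 2 (Tame decoder).** *A decoder is tame if there is an o-minimal expansion of the real exponential field in which, for every value of the window, the decoder is a definable function of the memories.*

By Wilkie (1996), this covers every finite composition of arithmetic operations, roots, exponentials, logarithms, and comparisons. It therefore includes feed-forward networks with ReLU, SiLU, sigmoid, normalization, softmax, and argmax. Any decoder of a finite-state model can be replaced by a finite lookup table, which is tame.

### 3.2 Rotating addresses

Every even permutation of an even number of coordinates is orthogonally similar to a member of $\mathcal T_n$. We may therefore view the memory as a collection of rings of *slots*, with $\mathbf R$ advancing every ring by one place per token.

At time $t$, each automaton state $q$ has an *address* $\lambda_t(q)$, a slot determined by the window. The memory represents the current state by a nonzero entry at its address. If the rotation carries the old address of a state to the new address of its successor, no delta update is needed for that state. Otherwise we repair the discrepancy by exchanging two slots.

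The main step is to choose addresses that need at most $35N$ repairs in any $m$ consecutive steps, where $256N\le m<512N$. A queue then executes one GH factor per token, and the query accounts for the factors still waiting. Appendix B proves both statements.

## 4 STATE-TRACKING CAPABILITIES

Table 1 compares our bounds with earlier ones.

**Table 1:** Sufficient layer counts. The symbol † marks transitions of norm greater than one, and ‡ marks a memory whose scale decays. Bold entries are optimal for Rose-GDN by Theorem 3.

| Model | Window | Finite groups | Regular languages |
|---|---|---|---|
| Rose-GDN (Anonymous, 2026) | 1 | $d$, for solvable groups | $2^{N+1}+1$ |
| GDN (Siems et al., 2025; Merrill et al., 2026) | 1 | 4 | 4† |
| Complex KDA (Siems et al., 2026) | 1 | 3 | 3† |
| Rose-GDN, this work | 1 | **2** | **2**‡ |
| Rose-GDN, this work | **Θ(N)** | **1** | **1**‡ |

### 4.1 Finite group tracking

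Every finite group is a subgroup of some $S_N$, so the next theorem needs neither commutativity nor solvability.

**Theorem 1 (Finite group tracking).** *Let $G\le S_N$.*

1. *A finite-state one-layer Rose-GDN with one head, window $O(N)$, and key dimension $O(N^5)$ tracks $G$. It has the form (1) with $\beta=2$, and its output is $\mathbf o_t=(g_t(1),\dots,g_t(N))^\top$.*
2. *A finite-state, token-local Rose-GDN with two layers tracks $G$.*

An exchange of two slots is a Householder reflection, so the first part follows from the addressing scheme. For the second part, we show that one token-local layer with several heads stores any fixed window exactly. Appendix C gives the proof.

### 4.2 Regular language recognition

A general automaton can also merge states. We handle merges with orthogonal projections, which can replace the reflections as well.

**Theorem 2 (Regular language recognition).** *Let $\mathcal L$ be accepted by a deterministic automaton with $N$ states.*

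1. *There is a one-layer Rose-GDN with one head, window $O(N)$, and key dimension $O(N^5)$ whose scalar output is positive on words in $\mathcal L$ and negative on all other words. It has the form (1) with $\beta=1$. Every reachable memory is a power of two times a vector from a fixed finite set.*
2. *A token-local Rose-GDN with two layers and $\alpha_t=\beta_t=1$ produces the same output.*

*In both cases, $\lceil\log_2N\rceil$ heads in the last layer suffice to return the automaton's state.*

The GH factors here have no negative eigenvalues. In particular, two layers track every finite group within the range $\beta<2$ used for the $d$-layer theorem of Anonymous (2026). The price is that the output is $\pm2^{-j_t}$ with $j_t$ possibly unbounded, so the decoder must read a sign or normalize. Appendix D gives the proof.

### 4.3 Optimality

Let $\mathcal L_N$ be the set of words over $A_N$ whose product fixes the point $1$. It has an $N$-state automaton, and any model that tracks $A_N$ or $S_N$ recognizes it.

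**Theorem 3 (Lower bounds).** *Let $N\ge5$. Suppose that one layer with window $c$, any finite number of heads of any dimensions, and a tame decoder recognizes $\mathcal L_N$.*

1. *If it is a Rose-GDN layer, then $c>N/32$.*
2. *If it is a Gated DeltaProduct$_K$ layer, then $K>N/8$, whatever the value of $c$.*

Thus the optimal worst-case window is $\Theta(N)$. For $c=1$, one layer cannot track $A_{32}$, so the optimal token-local depth is exactly two. For $K=1$, one GDN layer cannot track $A_8$ with any window, so the rotation in (1) cannot be removed.

The proof first shows that odd periods of the task must appear in the spectra of the transitions. Reduction modulo a prime then exhibits $A_N$ as a quotient of a finite matrix group. In each head, this group contains lifts of two generators that differ from scalar matrices in low rank, which bounds $N$. Appendix E gives the details.

## 5 RELATED WORKS

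**Delta-rule constructions.** Grazzi et al. (2025) recognize regular languages with GH products through a cascade of exponential depth. Delayed execution with a corrected readout appears in Peng et al. (2025), Siems et al. (2025; 2026), Merrill et al. (2026), and Anonymous (2026). Our queue adapts that idea to a setting with no clock. Zhang (2026) also combines phases with a delta update, but the general automaton theorem there uses unrestricted transition matrices.

**Lower bounds.** Shakerinava et al. (2026) relate the depth of diagonal models to derived length. Siems et al. (2026) exclude one-layer $S_5$ tracking for Complex KDA under finite reachability, using a restriction on complex eigenvalues that Rose-GDN does not satisfy. Rochau (2026) treats models with prescribed block sizes, bounded states, and continuous readouts. Theorem 3 assumes none of finiteness, boundedness, or continuity. Its reduction step follows the classical argument for neat congruence subgroups (Borel, 1969).

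**Local symmetry breaking.** The division of a sequence into marked and periodic stretches goes back to Krieger (1982). Our checkpoints use deterministic coin tossing (Cole & Vishkin, 1986), as in locally consistent parsing (Birenzwige et al., 2020). That method alone loses an iterated-logarithm factor in the window. We avoid the loss by marking each trajectory separately. For this we combine the endpoint-minimum rule of Kempa & Kociumaka (2019) with a one-round selection modeled on the color reduction of Linial (1992).

## 6 CONCLUDING REMARKS

Two token-local Rose-GDN layers are necessary and sufficient to track all finite groups and, with tame decoders, to recognize all regular languages. For a single layer, a window of order $N$ is necessary and sufficient in the worst case. The one-layer constructions need a rotation, but it need not depend on the input.

**Limitations and future work.** These are expressivity results in exact arithmetic. The keys and queries are finite tables, obtained partly by a probabilistic argument, and we make no claim about learning them or computing them with small networks. The key dimension and the constants are not optimized. Unlike the exponential-depth construction of Anonymous (2026), the construction in Theorem 2 is finite-state only up to scale. The exact window needed for small groups such as $S_5$ remains open.

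# APPENDIX

## A ADDITIONAL BACKGROUND

We use the following standard results.

**(F1) Periods.** A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine & Wilf, 1965).

**(F2) Independent sets.** Consider a disjoint union of directed paths, properly colored with $\chi$ colors. There is a rule that selects a maximal independent set and decides each vertex from the colored path within $O(1+\log^*\chi)$ edges of it (Cole & Vishkin, 1986). Being local, the rule also applies to infinite paths.

**(F3) Concentration.** A sum of at most $N$ independent $\{0,1\}$-valued variables exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/N)$ (Hoeffding, 1963).

**(F4) Definable sets.** In an o-minimal expansion of the real field, definable sets are closed under Boolean operations and quantification. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^d$ with empty interior is nowhere dense (van den Dries, 1998). Using semialgebraic charts, the last statement also holds in the torus $\mathbb T^d=\{\xi\in\mathbb C^d:|\xi_i|=1\}$.

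**(F5) Kronecker's theorem.** If the coordinates of $\zeta\in\mathbb T^d$ are multiplicatively independent, then the powers $\zeta^k$, with $k$ in any infinite arithmetic progression, are dense in $\mathbb T^d$.

**(F6) Rings.** A field that is finitely generated as a ring is finite. In an integral ring extension, every maximal ideal of the smaller ring lies under a maximal ideal of the larger one (Atiyah & Macdonald, 1969).

**(F7) Groups.** For $N\ge5$, the group $A_N$ is simple and generated by two elements. Each of its elements is a commutator in $A_N$ (Ore, 1951). Every representation of a finite 2-group over an algebraically closed field of odd characteristic is monomial in some basis (Serre, 1977, §§8.5 and 15.5).

## B LOCAL ADDRESSING

In Appendices B–D, we take $Q=[N]$ with $N$ larger than a suitable absolute constant. Smaller cases follow by adding states that every input fixes. Let $m$ be the power of two with $256N\le m<512N$. In the product of a list, the first entry acts first.

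Given a sequence indexed by $\mathbb Z$, a quantity at time $t$ is *local* if it is a fixed function of the entries at times $t-r,\dots,t+r$, where $r=O(N)$. The function does not depend on $t$. The quantity is *causal* if it uses only times $t-r,\dots,t$. Composing a bounded number of such rules preserves these properties.

Define the slots and their rotation by

$$\Omega=\{(q,P,j):q\in Q,\ 1\le P\le mN,\ 0\le j<P\},\qquad \sigma(q,P,j)=(q,P,(j+1)\bmod P).$$

Adjoin two slots $*$ and $\circ$ fixed by $\sigma$. Adjoin at most three more so that the total number $n=O(N^5)$ is even and $\sigma$ extends to an even permutation. By the real normal form of an orthogonal matrix, its permutation matrix can be written

$$\boldsymbol\Pi=\mathbf U^\top\mathbf R\mathbf U,\qquad \mathbf R\in\mathcal T_n,\quad \mathbf U\text{ orthogonal}. \tag{3}$$

### B.1 Choosing the addresses

**Lemma 1.** *There is a causal rule with the following properties. Given permutations $(\pi_t)_{t\in\mathbb Z}$ of $Q$, it produces at each time an injection $\lambda_t:Q\to\Omega$ and a list of transpositions of $\Omega$ whose product $\tau_t$ satisfies*

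$$\tau_t\,\sigma\,\lambda_{t-1}=\lambda_t\,\pi_t. \tag{4}$$

*The lists at any $m$ consecutive times have total length at most $35N$. The list at time $t$ is empty if $\pi_s$ is the identity for all $s\le t$.*

*Proof.* A *trajectory* is a sequence with $z_t=\pi_t(z_{t-1})$. There are $N$ trajectories, and they occupy distinct points at each time. We first construct local injections $\mu_t:Q\to\Omega$ with few *jumps*, where $z$ jumps at time $t$ if $\mu_t(z_t)\ne\sigma\mu_{t-1}(z_{t-1})$.

Let $L$ be the power of two with $\log_2\log_2N\le L<2\log_2\log_2N$, and put $b=m/(4L)$.

**Periodic and free times.** Let $B_t$ be the word $(\pi_{t-3m+1},\dots,\pi_t)$, and let $p_t$ be its least period. Call $t$ *periodic* if $p_t\le m$, and *free* otherwise. For $s<t\le s+m$, we claim:

(a) If $t$ is free, then $B_s\ne B_t$.

(b) If $s$ and $t$ are periodic, then $p_s=p_t$, and $(\pi_{s-3m+1},\dots,\pi_t)$ has this period.

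For (a), equality would give $B_t$ the period $t-s$. For (b), the overlap of $B_s$ and $B_t$ has length at least $2m$, so it has period $\gcd(p_s,p_t)$ by (F1). The overlap contains a full period of each word, so both words have this smaller period too. Minimality gives $p_s=p_t$, and the overlap joins the two words into one periodic word.

In particular, among any $m+1$ consecutive times, the periodic ones form an interval.

**Checkpoints.** Let $F_0$ be the set of free times. Suppose that $F_i\subseteq F_0$ has pairwise distances at least $2^i$, and that $2^{i+1}\le b$. Join two elements of $F_i$ if their distance is less than $2^{i+1}$. Joined elements are consecutive in $F_i$, so this graph is a union of paths directed by time. By (a), the words $B_t$ color it properly. Let $F_{i+1}$ be the maximal independent set given by (F2).

The elements of $F_{\log_2b}$ are the *checkpoints*. They are at least $b$ apart. By maximality, every free time is at distance at most $2+4+\dots+b<2b$ from a checkpoint. Being a checkpoint is local, since the required radius is

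$$3m+O\big(b\log^*((N!)^{3m})\big)=3m+O(bL)=O(m).$$

Divide the checkpoints into *chains* by cutting at every gap of length at least $4b$. Any $L$ consecutive checkpoints of a chain span less than $4bL=m$ steps, so their words $B_f$ are distinct by (a).

Call the first checkpoint of a chain *initial*. If $f$ is initial, then $f-2b$ is at distance at least $2b$ from every checkpoint, and hence is periodic. Two initial checkpoints $f<f'\le f+m$ would therefore place the free time $f$ between the periodic times $f-2b$ and $f'-2b$, contrary to (b). Thus any $m$ consecutive times contain at most one initial checkpoint.

**Priorities.** We next choose a local map $h_f:Q\to[L]$ at each checkpoint, and call $h_f(z_f)$ the *priority* of $z$ at $f$. We require the following property.

(c) At any $L$ consecutive checkpoints of a chain, each pattern in $[L]^L$ is the priority sequence of at most $2N/L^L$ trajectories.

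For every word $B\in S_N^{3m}$, draw $N^3$ uniformly random maps $Q\to[L]$, called the *candidates* for $B$. All draws are independent. A *situation* consists of a word $B$, an integer $0\le i<L$, words $B^1,\dots,B^i$ different from $B$, and permutations $\theta_1,\dots,\theta_i$ of $Q$. Its *test sets* are the sets

$$X=\{q\in Q:h^s(\theta_s q)=\nu_s\text{ for }1\le s\le i'\},$$

where $0\le i'\le i$, each $h^s$ is any candidate for $B^s$, and each $\nu_s\in[L]$. There are at most $(N^3L)^L$ test sets. A candidate $h$ for $B$ is *good* in this situation if

$$|X\cap h^{-1}(\nu)|\le |X|/L+N^{2/3}\quad\text{for every test set }X\text{ and every }\nu\in[L]. \tag{5}$$

Condition on the candidates for all words other than $B$. By (F3), the candidates for $B$ then fail independently, each with probability at most

$$L(N^3L)^L\exp(-2N^{1/3})\le\tfrac12 .$$

So all of them fail with probability at most $2^{-N^3}$. The number of situations is at most $L(N!)^{(3m+1)L}=2^{O(N^2L\log N)}<2^{N^3}$. We can therefore fix the candidates once, so that every situation has a good one.

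At a checkpoint $f$, let $f^1>\dots>f^i$ be its nearest $L-1$ predecessors in the chain, or all its predecessors if there are fewer. Take $B=B_f$ and $B^s=B_{f^s}$, and let $\theta_s$ be the permutation sending $z_f$ to $z_{f^s}$ for every trajectory. Let $h_f$ be the first good candidate in this situation. This choice is local, because it does not depend on which candidates the predecessors chose.

To verify (c), fix consecutive checkpoints $f_1<\dots<f_L$ of a chain and a pattern. Let $n_s$ count the trajectories matching its first $s$ entries. Their positions at time $f_{s+1}$ form a test set for that checkpoint, so (5) gives $n_{s+1}\le n_s/L+N^{2/3}$. Since $n_0=N$ and $L^L=N^{o(1)}$,

$$n_L\le N/L^L+2N^{2/3}\le2N/L^L.$$

**Marks.** At an initial checkpoint, mark every trajectory. At a checkpoint that is the last of $L$ consecutive checkpoints of a chain, mark $z$ if the minimum of its $L$ priorities is attained at the first or the last of them. Make no other marks.

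The number of patterns whose first entry is a minimum is $\sum_{i=1}^L i^{L-1}\le2L^{L-1}$, and the same holds for the last entry. By (c), a non-initial checkpoint marks at most $8N/L$ trajectories. Any $m$ consecutive times contain at most $m/b=4L$ checkpoints, of which at most one is initial. They therefore contain at most $33N$ marks.

On the other hand, for every checkpoint $f$, every trajectory has a mark in $(f-2m,f]$. If the chain has fewer than $2L-1$ checkpoints up to $f$, its initial checkpoint provides the mark. Otherwise, list the last $2L-1$ as $f_1<\dots<f_{2L-1}=f$, and let the trajectory's least priority among them occur at $f_i$. It is marked at $f_i$ if $i\ge L$, and at $f_{i+L-1}$ if $i<L$.

**Addresses at free times.** Let $t$ be free, and let $f$ be the last time at or before $t+2b$ at which $z$ is marked. There is a checkpoint at distance less than $2b$ from $t$, so $j=t+2b-f$ satisfies $0\le j<4b+2m\le3m$. Set

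$$\mu_t(z_t)=(z_{t-j},\,3m,\,j).$$

Suppose that $t-1$ is also free and that $z$ is not marked at time $t+2b$. Then $f$ and $t-j$ are the same at both times, while $j$ increases by one. Hence $z$ does not jump at $t$.

**Addresses at periodic times.** Let $t$ be periodic. Extend $B_t$ to a bi-infinite sequence $\tilde\pi$ of period $p_t$, and let $\tilde z$ be its trajectory with $\tilde z_t=z_t$. This trajectory is periodic, with least period $P\le p_tN\le mN$. The $P$ words

$$(\tilde z_{t-j},\dots,\tilde z_{t-j+P-1}),\qquad 0\le j<P,$$

are distinct. Choose the $j$ giving the lexicographically least one, and set

$$\mu_t(z_t)=(\tilde z_{t-j},\,P,\,j).$$

If $t-1$ is also periodic, then (b) shows that both times use the same $\tilde\pi$ and $\tilde z$. They therefore use the same $P$ and the same residue of $t-j$ modulo $P$. Hence $z$ does not jump at $t$.

In both cases $\mu_t$ is local. It is injective because an address gives a position at time $t-j$, from which the known permutations determine $z_t$.

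**Counting and causality.** In $m$ consecutive steps, the time changes between free and periodic at most twice, causing at most $2N$ jumps. Every other jump corresponds to a mark $2b$ steps later. There are thus at most $35N$ jumps.

Let $r=O(N)$ be the radius of the rule $\mu$, and define $\lambda_t(z_t)=\mu_{t-r}(z_{t-r})$. This is a causal injection, and its jumps are those of $\mu$ delayed by $r$ steps. The injections $\sigma\lambda_{t-1}$ and $\lambda_t\pi_t$ disagree at exactly one point for each such jump. Take the least point of disagreement, and compose the first injection with the transposition of the two values there. This corrects that point and, by injectivity, disturbs no point of agreement. Repeating gives a causal list satisfying (4), with at most one transposition per jump.

Finally, if all permutations up to time $t$ are identities, then all times up to $t$ are periodic, and the list at $t$ is empty. ∎

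### B.2 One factor per token

**Lemma 2.** *Fix $\beta\in\{1,2\}$. Suppose that a causal rule on the padded input gives lists $\mathcal E_t$ of matrices $\mathbf I-\beta\mathbf k\mathbf k^\top$, with unit keys orthogonal to $\mathbf e_\circ$. Suppose that the lists are empty for $t\le0$ and have total length less than $m$ at any $m$ consecutive times. Let $\mathbf E_t$ be the product of $\mathcal E_t$, and define*

$$\mathbf Y_t=\mathbf E_t\boldsymbol\Pi\mathbf Y_{t-1},$$

*where $\mathbf Y_0$ is fixed and its row $\circ$ is zero. For every causal vector $\mathbf y_t$, there is a head of the form (1), with window $O(N)$, whose output is $\mathbf Y_t^\top\mathbf y_t$.*

*Proof.* Consider a first-in, first-out queue, empty at all times $t\le0$. At time $t$, replace each waiting matrix $\mathbf H$ by $\boldsymbol\Pi\mathbf H\boldsymbol\Pi^\top$, append $\mathcal E_t$, and remove the first matrix $\mathbf H_t$. If there is nothing to remove, put $\mathbf H_t=\mathbf I$. Let $\mathbf D_t$ be the product of the remaining queue, and set

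$$\mathbf Z_0=\mathbf Y_0,\qquad \mathbf Z_t=\mathbf H_t\boldsymbol\Pi\mathbf Z_{t-1}. \tag{6}$$

We have $\mathbf D_t\mathbf H_t=\mathbf E_t\boldsymbol\Pi\mathbf D_{t-1}\boldsymbol\Pi^\top$, so induction gives $\mathbf Y_t=\mathbf D_t\mathbf Z_t$.

We show that the queue is determined by the window and need not be stored. Its length obeys $\ell_t=\max(0,\ell_{t-1}+|\mathcal E_t|-1)$. If $\ell_s=0$ and the next $m$ lengths were all positive, then $\ell_{s+m}=\sum_{t=s+1}^{s+m}|\mathcal E_t|-m<0$, which is impossible. So for every $t$, the queue is empty at some time in $[t-m,t-1]$. A copy of the queue started empty at time $t-m$ is never longer than the true queue. It is therefore empty at that same time and agrees with the true queue afterwards. Thus $\mathbf H_t$ and $\mathbf D_t$ depend only on $\mathcal E_{t-m+1},\dots,\mathcal E_t$, and are causal.

Row $\circ$ of $\mathbf Z_t$ is always zero. We may therefore replace each idle factor $\mathbf H_t=\mathbf I$ by $\mathbf I-\beta\mathbf e_\circ\mathbf e_\circ^\top$ without changing (6). Now write $\mathbf H_t=\mathbf I-\beta\mathbf h_t\mathbf h_t^\top$, and put

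$$\mathbf S_t=(\mathbf U\mathbf Z_t)^\top,\qquad \mathbf k_t=\mathbf U\boldsymbol\Pi^\top\mathbf h_t,\qquad \mathbf q_t=\mathbf U\mathbf D_t^\top\mathbf y_t.$$

Equations (3) and (6) give $\mathbf S_t^\top=\mathbf R(\mathbf I-\beta\mathbf k_t\mathbf k_t^\top)\mathbf S_{t-1}^\top$, which is (1). The output is $\mathbf Z_t^\top\mathbf D_t^\top\mathbf y_t=\mathbf Y_t^\top\mathbf y_t$. ∎

## C PROOF OF THEOREM 1

**(i) One layer.** Apply Lemma 1 to $\pi_t=x_t$, treating blanks as identities. The transposition of slots $\omega,\omega'$ is the GH matrix with $\beta=2$ and key $(\mathbf e_\omega-\mathbf e_{\omega'})/\sqrt2$. Since $35N<m$, Lemma 2 applies to the resulting lists.

Let column $q$ of $\mathbf Y_0$ be $\mathbf e_{\lambda_0(q)}$. This matrix is fixed, because $\lambda_0$ sees only blanks. By (4) and induction, column $q$ of $\mathbf Y_t$ is $\mathbf e_{\lambda_t(g_t(q))}$. The causal vector $\mathbf y_t=\sum_{q\in Q}q\,\mathbf e_{\lambda_t(q)}$ therefore gives

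$$\mathbf o_t=(g_t(1),\dots,g_t(N))^\top.$$

By (6), each $\mathbf Z_t$ is a permutation matrix times $\mathbf Y_0$, so the head is finite-state.

**(ii) Two token-local layers.** It suffices to place the head from (i) above the layer of the next lemma. The usual shift register does not fit (2), because a constant key with $\beta=1$ erases each write on the following step. We use complementary pairs of registers instead.

**Lemma 3.** *For every finite alphabet and every $c\ge1$, there is a finite-state, token-local Rose-GDN layer with $\alpha_t=\beta_t=1$ whose output, together with $x_t$, determines $(x_{t-c+1},\dots,x_t)$.*

*Proof.* Encode the tokens and the blank in binary, and treat each bit position separately. Write $b_t$ for the bit at time $t$. For each $\epsilon\in\{0,1\}$, use a head with cells $0,\dots,c$. Let $\mathbf C$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{(i+1)\bmod(c+1)}$, and update the transposed memory by

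$$\mathbf z_t=\begin{cases}(\mathbf I-\mathbf e_0\mathbf e_0^\top)\mathbf z_{t-1}+\mathbf e_0,&b_t=\epsilon,\\ \mathbf C(\mathbf I-\mathbf e_c\mathbf e_c^\top)\mathbf z_{t-1},&b_t\ne\epsilon.\end{cases}$$

After padding and a change of basis as in (3), both $\mathbf I$ and $\mathbf C$ are block-diagonal rotations. The two cases are then instances of (2), with values $1$ and $0$ respectively. As initial memory, take the result of feeding $c$ blanks to the zero vector. All cells remain in $\{0,1\}$, and the query $(1,2,\dots,2^c)^\top$, in the same basis, reveals them.

Cell $0$ always indicates whether the latest bit equals $\epsilon$. The cells shift exactly when a different bit arrives. Consequently, if the $i$th most recent bit different from $\epsilon$ occurs at a time $s\ge2-c$, where $1\le i\le c$, then cell $i$ indicates whether $b_{s-1}=\epsilon$.

We now recover the window backwards from the known bit $b_t$. Suppose that $b_s,\dots,b_t$ are known, with $s>t-c+1$. Put $\epsilon=1-b_s$, and let $i$ count the known bits that differ from $\epsilon$. Cell $i$ of head $\epsilon$ then determines $b_{s-1}$. ∎

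## D PROOF OF THEOREM 2

**Separating merges from permutations.** Write $\delta_t=\delta(\cdot,x_t)$, with blanks acting as the identity. Let

$$V_t=\delta_t\cdots\delta_{t-m+1}(Q).$$

This causal set contains the true state $a_t$. For $q\in V_{t-1}$, let $\rho_t(q)$ be the least element of $V_{t-1}$ with the same image as $q$ under $\delta_t$. The map $\delta_t$ is injective on these representatives. Extend this injection by a fixed rule to a permutation $\pi_t$ of $Q$. Then $\pi_t$ is causal, equals the identity for $t\le0$, and satisfies

$$\delta_t=\pi_t\rho_t\quad\text{on }V_{t-1}. \tag{7}$$

The number of points moved by $\rho_t$ is $M_t=|V_{t-1}|-|\delta_t(V_{t-1})|$. To bound its sum over $s<t\le s+m$, put $W_s=Q$ and $W_t=\delta_t(W_{t-1})$. In this range, $V_{t-1}\subseteq W_{t-1}$. The quantity $|X|-|\delta_t(X)|$ cannot decrease when $X$ grows, so

$$\sum_{t=s+1}^{s+m}M_t\le\sum_{t=s+1}^{s+m}\big(|W_{t-1}|-|W_t|\big)<N. \tag{8}$$

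**Moving with projections.** For distinct slots $\omega,\omega'$, define the *move* $\omega\to\omega'$ to be

$$(\mathbf I-\mathbf e_\omega\mathbf e_\omega^\top)\Big(\mathbf I-\tfrac12(\mathbf e_\omega-\mathbf e_{\omega'})(\mathbf e_\omega-\mathbf e_{\omega'})^\top\Big).$$

It consists of two GH factors with $\beta=1$. It sends both $\mathbf e_\omega$ and $\mathbf e_{\omega'}$ to $\tfrac12\mathbf e_{\omega'}$, and it fixes the other basis vectors. For $\omega,\omega'\in\Omega$, the three moves

$$\omega\to *,\qquad \omega'\to\omega,\qquad *\to\omega' \tag{9}$$

act on each basis vector indexed by $\Omega$ as the transposition of $\omega$ and $\omega'$, up to a power of two.

**The simulation.** Apply Lemma 1 to $(\pi_t)$. Start the list $\mathcal E_t$ with the moves

$$\sigma\lambda_{t-1}(q)\to\sigma\lambda_{t-1}(\rho_t(q)),\qquad q\in V_{t-1},\ \rho_t(q)\ne q,$$

in increasing order of $q$. No target of these moves is the source of another. Then append the moves (9) for each transposition supplied by Lemma 1. By (8), the number of GH factors in any $m$ consecutive lists is less than $2N+6\cdot35N=212N<m$. The lists are causal and are empty for $t\le0$, so Lemma 2 applies.

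Take $\mathbf Y_0=\mathbf e_{\lambda_0(a_0)}$. By (4) and (7),

$$\tau_t\sigma\lambda_{t-1}(\rho_t(a_{t-1}))=\lambda_t(\pi_t\rho_t(a_{t-1}))=\lambda_t(a_t).$$

Induction gives $\mathbf Y_t=2^{-j_t}\mathbf e_{\lambda_t(a_t)}$ for some integer $j_t\ge0$. Let $\mathbf y_t$ equal $1$ at the addresses of accepting states, $-1$ at the addresses of the other states, and $0$ elsewhere. The output is then $\pm2^{-j_t}$ with the required sign, including at $t=0$.

The queue executes the factors in order, so at most one move is half finished at any time. Hence $\mathbf Z_t$ is a power of two times some $\mathbf e_\omega$ or $\mathbf e_\omega+\mathbf e_{\omega'}$. This proves part 1, and Lemma 3 gives part 2. To return $a_t$, use one head for each bit of a binary code for $Q$, taking as accepting the states in which that bit is one. ∎

## E PROOF OF THEOREM 3

Put $G=A_N$, and let $\phi(u)$ be the group element computed by a word $u$. Powers inside words denote repetition. Let $\mathcal W$ be the set of nonempty words ending in $e^{c-1}$, and write $\bar x=xe^{c-1}$ for $x\in G$.

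When $u\in\mathcal W$ is read after a prefix ending in $e^{c-1}$, its windows do not depend on the rest of that prefix. It therefore acts on the transposed memory of head $h$ by a fixed affine map. Let $\mathbf A_u^h$ be the linear part, and put $\mathbf A_u=\bigoplus_h\mathbf A_u^h$. Then

$$\mathbf A_{uv}=\mathbf A_v\mathbf A_u,\qquad \phi(uv)=\phi(v)\phi(u).$$

Let $\Lambda(u)$ be the multiplicative group generated by the nonzero eigenvalues of $\mathbf A_u$.

### E.1 Odd periods appear in the spectrum

**Lemma 4.** *If $u\in\mathcal W$ and an odd prime $p$ divides the order of $\phi(u)$, then $\Lambda(u)$ contains an element of order $p$.*

*Proof.* Let $\Theta$ be the group generated by the phases $\lambda/|\lambda|$ of the nonzero eigenvalues. It is a finitely generated subgroup of the circle, so its torsion subgroup is cyclic of some finite order $\kappa$. Since $\mathbf A_u$ is real and $(\lambda/|\lambda|)^2=\lambda/\bar\lambda$, the square of every element of $\Theta$ lies in $\Lambda(u)$. It therefore suffices to prove $\phi(u)^\kappa=e$. Then $p$ divides $\kappa$, and squaring an element of order $p$ in $\Theta$ gives the conclusion.

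Suppose instead that $\phi(u)^\kappa$ moves a point $i$. Choose $x\in G$ with $x(1)=i$, and consider the words

$$w_k=\bar x\;u^{\kappa k}\;\overline{x^{-1}}.$$

Then $w_k\in\mathcal L_N$ when $k\equiv0\pmod{|G|}$, and $w_k\notin\mathcal L_N$ when $k\equiv1\pmod{|G|}$. All these words have the same final window.

The $\kappa$th powers in $\Theta$ form a free abelian group. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ be a basis. Apply the Jordan decomposition to the affine map of $u$. For large $k$, every memory entry after $w_k$ is a fixed finite sum of terms $P_\lambda(k)\lambda^{\kappa k}$, where $P_\lambda$ is a polynomial and $\lambda$ is $1$ or a nonzero eigenvalue. Each $\lambda^{\kappa k}$ equals $|\lambda|^{\kappa k}$ times a fixed Laurent monomial in $\zeta^k$. Taking real parts and applying the tame decoder, we obtain a definable function

$$f:\mathbb R\times\mathbb T^d\to\{0,1\}$$

such that the decision on $w_k$ is $f(k,\zeta^k)$ for all large $k$. If $d=0$, the torus is a point.

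By (F4), for each $\xi$ the function $s\mapsto f(s,\xi)$ is eventually constant. The countably many definable sets

$$X_{\epsilon,j}=\{\xi:f(s,\xi)=\epsilon\text{ for all real }s\ge j\},\qquad \epsilon\in\{0,1\},\ j\in\mathbb N,$$

therefore cover $\mathbb T^d$. By the Baire category theorem and (F4), one of them has nonempty interior. By (F5), $\zeta^k$ lies in this set for arbitrarily large $k$ in each residue class modulo $|G|$. The model thus gives the same decision on a word in $\mathcal L_N$ and a word outside it, a contradiction. ∎

### E.2 Reduction to a finite matrix group

**Lemma 5.** *Let $u_1,u_1',u_2,u_2'\in\mathcal W$ be such that the two elements $\phi(u_i)\phi(u_i')^{-1}$ generate $G$. Suppose that for every head $h$ and $i\in\{1,2\}$, there is a real number $s_i^h$ with*

$$\operatorname{rank}\big(\mathbf A_{u_i}^h-s_i^h\mathbf A_{u_i'}^h\big)\le r.$$

*Then $N<8r$.*

*Proof.* **Passing to invertible matrices.** Choose $w\in\mathcal W$ minimizing the rank of $\mathbf A_w$. Replacing $w$ by a power, assume $\phi(w)=e$. Let $V=\bigoplus_hV^h$ be the image of $\mathbf A_w$. For $v\in\mathcal W$, put

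$$\gamma(v)=(\mathbf A_w\mathbf A_v)|_V.$$

This map preserves each $V^h$. It is invertible because $\mathbf A_w\mathbf A_v\mathbf A_w$ has rank at least $\dim V$.

For $z=v_1w\cdots v_kw$, the restriction of $\mathbf A_z$ to $V$ is $\gamma(v_k)\cdots\gamma(v_1)$. The image of $\mathbf A_z$ lies in $V$, so this restriction has all the nonzero eigenvalues of $\mathbf A_z$. Also $\phi(z)=\phi(v_k)\cdots\phi(v_1)$.

**Reducing modulo a prime.** Fix bases of the spaces $V^h$. Let $\mathcal O\subset\mathbb R$ be the ring generated by $1/|G|$, the numbers $s_i^h$, and the entries of $\gamma(v)^{\pm1}$ for the four given words. Choose a maximal ideal $\mathfrak m$. By (F6), $\mathbb F=\mathcal O/\mathfrak m$ is a finite field. Its characteristic $\ell$ does not divide $|G|$, and so is odd.

Write $\tilde\gamma(v)$ for the reduction of $\gamma(v)$. Let $\Delta$ be the finite group generated by the four pairs $(\tilde\gamma(v),\phi(v))$. It projects onto $G$, so

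$$H=\{g:(\mathbf I,g)\in\Delta\}$$

is normal in $G$. We claim that $H$ is trivial.

Let $g\in H$. Since $\Delta$ is finite, $(\mathbf I,g)$ is a nonempty product of the generators without inverses. Hence there is a word $z$ as above with $\phi(z)=g$ and $\mathbf A_z|_V\equiv\mathbf I\pmod{\mathfrak m}$. Both $\mathbf A_z|_V$ and its inverse have entries in $\mathcal O$, so their eigenvalues are integral over $\mathcal O$. Adjoin these eigenvalues to $\mathcal O$, and use (F6) to choose a maximal ideal $\mathfrak m'$ above $\mathfrak m$.

The characteristic polynomial of $\mathbf A_z|_V$ reduces to $(X-1)^{\dim V}$. Every eigenvalue, and therefore every element of $\Lambda(z)$, is thus congruent to $1$ modulo $\mathfrak m'$. If $\omega\in\Lambda(z)$ has prime order $p$, then

$$0=1+\omega+\dots+\omega^{p-1}\equiv p\pmod{\mathfrak m'},$$

so $p=\ell$. Since $\ell\nmid|G|$, Lemma 4 shows that no odd prime divides the order of $g$. Thus $H$ is a normal 2-subgroup of the nonabelian simple group $G$, and it is trivial.

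**Passing to one head and a small subspace.** Because $H$ is trivial, the assignment $\tilde\gamma(v)\mapsto\phi(v)$ on the four words extends to a homomorphism. Put $\mathbf M_i=\tilde\gamma(u_i)\tilde\gamma(u_i')^{-1}$. The group $\Gamma=\langle\mathbf M_1,\mathbf M_2\rangle$ then maps onto $G$.

Let $\Gamma^h$ be the image of $\Gamma$ in head $h$. Filter $\Gamma$ by the kernels of its actions on the first $h$ heads. The successive quotients are isomorphic to normal subgroups of the groups $\Gamma^h$. By the Jordan–Hölder theorem, $G$ is a composition factor of some $\Gamma^h$. Fix this head.

Each $\mathbf M_i^h-s_i^h\mathbf I$ has rank at most $r$, since multiplication, restriction, and reduction do not increase rank. The sum $W$ of their two images has dimension $D\le2r$. It is invariant under $\Gamma^h$, which acts on the quotient by scalars. Elements acting trivially on both $W$ and the quotient form an abelian group. The kernel of the action on $W$ is therefore solvable. It follows that $G$ is a composition factor of a subgroup of $\mathrm{GL}_D(\mathbb F)$.

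**Bounding the dimension.** Disjoint copies of the Klein four-group give a subgroup $\mathbb Z_2^{\,2\lfloor N/4\rfloor}$ of $A_N$. Taking a Sylow 2-subgroup of its preimage, we find a 2-group $T\le\mathrm{GL}_D(\mathbb F)$ that maps onto it.

By (F7), $T$ is monomial over the algebraic closure of $\mathbb F$. Its diagonal subgroup lies in a product of $D$ finite cyclic groups, and so is generated by at most $D$ elements. The quotient is a 2-subgroup of $S_D$. It has order at most $2^{D-1}$, and so is generated by at most $D-1$ elements. Hence $2\lfloor N/4\rfloor\le2D-1$, which gives $N<4D\le8r$. ∎

### E.3 The two architectures

Let $g_1,g_2$ generate $G$.

**(i) Rose-GDN.** By (F7), write $g_i=y_ix_iy_i^{-1}x_i^{-1}$. Take $u_i=\bar x_i\bar y_i$ and $u_i'=\bar y_i\bar x_i$, so that $\phi(u_i)\phi(u_i')^{-1}=g_i$. The two words produce the same $2c$ windows in different orders.

In any head, each transition differs from $\alpha\mathbf R$ by a matrix of rank at most one, and the matrices $\alpha\mathbf R$ commute. By telescoping, $\mathbf A_{u_i}^h$ and $\mathbf A_{u_i'}^h$ each differ in rank at most $2c$ from the same product of these commuting matrices. Lemma 5 applies with $s_i^h=1$ and $r=4c$, and gives $N<32c$.

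**(ii) Gated DeltaProduct$_K$.** Take the words $u_i=g_i^{\,c+1}e^{c-1}$ and $u_i'=g_i^{\,c}e^{c-1}$. Again $\phi(u_i)\phi(u_i')^{-1}=g_i$. Their sequences of windows differ only by the insertion of one constant window. In each head, the transition at that window differs from some $\alpha\mathbf I$ by a matrix of rank at most $K$. Lemma 5 applies with $s_i^h$ equal to this gate $\alpha$ and $r=K$, and gives $N<8K$. ∎
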